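# Quaternion-Based Attitude Stabilization Under Measurement Outliers Using Hybrid Feedback With Minimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many logic states a sampled attitude controller needs when its measurements contain outliers. The controllers are deterministic finite-state machines that read the attitude, and the goal is uniform global practical stabilization at all sufficiently high sampling rates. The measurements carry small adversarial errors and rare bursts of at most $m$ arbitrary samples. We prove the following: (1) Exactly $2m+2$ states are needed, both for the kinematics and, semiglobally in the angular velocity, for the rate-damped rigid body. The usual synergistic switching rule fails already for $m=1$, however many potential functions it compares. (2) For the kinematics, controllers that rotate about the measured eigenaxis need exactly $4m+4$ states. (3) If samples are corrupted independently with a sufficiently small probability $p$, then, for bounded inputs and finite horizons, the threshold is $(2+o(1))\log(1/h)/\log(1/p)$ states as the sampling period $h$ tends to zero.

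## 1 Introduction

Continuous state feedback cannot globally stabilize the attitude of a rigid body [2]. Discontinuous feedback without memory does not remove the difficulty, because arbitrarily small measurement errors can defeat it [3,4]. A robust controller therefore has to remember something, and it is natural to ask how much.

*Methodology.* Hybrid feedback stores a logic variable and updates it with hysteresis. In [4], this variable selects one of two opposite rotations about the eigenaxis, and a conversion mechanism [7] keeps track of the sign of the quaternion. In synergistic feedback [5,6,8], it selects one of several potential functions and jumps to the lowest one when a threshold is exceeded. Tong, Ding, Fang and Cheng [1] constructed a centrally synergistic quaternion feedback that is independent of the quaternion sign and has only two logic states. No smaller number is possible.

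*Motivation.* The robustness theorems of [1] concern perturbations that are small at every instant. Its simulations also consider errors large enough to trigger false jumps, and show less chattering than with [4]. This leaves open whether a controller of minimal size can survive large errors, even very rare ones. An outlier acts on the plant for one sampling period, but its effect on the logic variable persists.

Related questions have been studied in other settings. Small errors convexify a memoryless feedback [10], and slow sampling can prevent this [9]. Finite-memory hypothesis testing goes back to [11]. For deterministic tests, [12] obtains upper bounds from run counters and lower bounds from short paths in the state graph, and both ideas reappear below. Adversarial samples are treated in [13]. The works [11–13] bound error probabilities and involve no plant. To our knowledge, no earlier lower bound relates the memory of a stabilizing controller to the length of outlier bursts.

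*Contribution.* We consider deterministic finite-state controllers under fast sampling, small adversarial errors, and rare bursts of at most $m$ outliers.

Firstly, $2m+2$ states are necessary and sufficient (Theorem 4.5). The lower bound allows arbitrary transition rules and arbitrary bounded feedback laws. It is attained by adding a counter to the feedback of [1], whereas adding potential functions does not help (Corollary 4.6).

Secondly, eigenaxis controllers for the kinematics need exactly $4m+4$ states (Theorem 4.7). The laws of [1] thus need half the memory of the laws of [4], whichever finite-state conversion mechanism accompanies the latter.

Thirdly, for independent outliers of small probability, we find the leading term of the memory required on finite horizons (Theorem 4.8).

Waiting for several consecutive requests before switching, known as debouncing, is standard practice. The new content is its exact optimality.

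Section 2 states the problems. Section 3 analyzes debounced feedback, and Section 4 proves the matching lower bounds. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

A *word* is a finite sequence of attitudes, which are called its *letters*. We write $|w|$ for the length of a word $w$, and $y^b$ for $b$ repetitions of the letter $y$. A strongly connected component of a directed graph is *terminal* if no edge leaves it. The matrix $u^\times$ is defined by $u^\times v=u\times v$.

### 2.2 Attitude Representation by Unit Quaternions

An attitude $R\in \mathrm{SO}(3)$ has two quaternions $\pm Q$, where $Q=[\eta,\epsilon^\top]^\top\in\mathbb S^3$. The identity quaternion is $\mathbf i$. Let $d(R,R')\in[0,\pi]$ be the rotation angle of $R^\top R'$. This metric is bi-invariant, and we put $|R|:=d(R,I_3)$.

The two plants are the kinematics
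$$\dot R=Ru^\times \tag{1}$$
and the rigid body with the rate damping used in [1],
$$\dot R=R\omega^\times,\qquad J\dot\omega=-\omega^\times J\omega-k_d\omega+u. \tag{2}$$
Here $J=J^\top>0$ and $k_d>0$. For (1), the state is $x=R$ and $|x|:=|R|$. For (2), it is $x=(R,\omega)$ and $|x|:=|R|+|\omega|$. Bounded inputs keep $\omega$ bounded, since $\frac{d}{dt}\frac12\omega^\top J\omega=-k_d|\omega|^2+\omega^\top u$. Conditions on $\omega(0)$ are void for (1).

### 2.3 Finite-State Controllers

An *$N$-state controller* consists of a set $S$ with $N$ elements and two maps
$$g:S\times \mathrm{SO}(3)\to S,\qquad \kappa:S\times\mathrm{SO}(3)\to\mathbb R^3,$$
where $|\kappa|\le\bar u$ for some $\bar u>0$. No continuity is assumed. Given a sampling period $h$ and measurements $y_k\in\mathrm{SO}(3)$, it acts by
$$u(t)=\kappa(s_k,y_k)\quad\text{for } t\in[kh,(k+1)h),\qquad s_{k+1}=g(s_k,y_k). \tag{3}$$
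The state reached from $s$ after reading the word $w$ is denoted $g(s,w)$.

Each sample is either *clean* or *corrupted*. A clean sample satisfies $d(y_k,R(kh))\le r$, and a corrupted sample is arbitrary. A solution is *$(m,K,r)$-admissible* if its corrupted samples form bursts of at most $m$ consecutive samples, separated by at least $K$ clean samples. Throughout, $m\ge0$ and $K\ge1$ are integers, and $r>0$.

### 2.4 Problem Formulation

**Definition 2.1.** A controller is *$m$-tolerant* for a plant if there is $\beta\in\mathcal{KL}$ with the following property. For all $\Delta,\rho>0$ there are $K$, $r$ and $h_0>0$ such that
$$|x(t)|\le\beta(|x(0)|,t)+\rho\qquad\text{for all } t\ge0 \tag{4}$$
along every $(m,K,r)$-admissible solution with $h\le h_0$, $|x(0)|\le\Delta$ and $s_0\in S$.

The designer may thus require the bursts to be as rare, and the other errors as small, as desired.

**Problem 2.2.** Find the least number of states of an $m$-tolerant controller for (1), and for (2).

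An *eigenaxis controller* is one for which $\kappa(s,y)$ is always a scalar multiple of the vector part of a quaternion of $y$.

**Problem 2.3.** Find the least number of states of an $m$-tolerant eigenaxis controller for (1).

**Remark 2.4.** All memory is counted in $S$, including timers and conversion mechanisms. Controllers with real-valued internal states lie outside the model. The lower bounds do apply to controllers that read a quaternion of arbitrary sign, because the sensor may choose that sign as a function of $y_k$.

## 3 Debounced Hybrid Feedback

### 3.1 Cyclic Hybrid Feedback

**Definition 3.1.** A *cyclic hybrid feedback* with $M$ modes consists of closed sets $\mathcal F_q,\mathcal J_q\subset\mathrm{SO}(3)$ and bounded maps $\kappa_q:\mathrm{SO}(3)\to\mathbb R^3$, indexed by $q\in\mathbb Z/M\mathbb Z$, such that:

1. $\mathcal F_q\cup\mathcal J_q=\mathrm{SO}(3)$ for each $q$, and $\bigcap_q\mathcal J_q=\emptyset$;
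2. $\kappa_q$ is continuous on a neighborhood of $\mathcal F_q$;
3. the set $\{(x,q):|x|=0\}$ is globally asymptotically stable for the hybrid system $\mathcal H$ that flows with $u=\kappa_q(R)$ when $R\in\mathcal F_q$ and jumps by $q^+=q+1$ when $R\in\mathcal J_q$.

**Example 3.2 ([1]).** The two potential functions $U(\cdot,q)$ of [1, Section 4] and their gradient laws $\kappa_U(\cdot,q)$ are even in $Q$. They are therefore continuous functions on $\mathrm{SO}(3)$. Let $\mu_U(R,q)=U(R,q)-\min_{q'}U(R,q')$, and set
$$\mathcal F_q=\{\mu_U(\cdot,q)\le\delta\},\qquad \mathcal J_q=\{\mu_U(\cdot,q)\ge\delta\},\qquad \kappa_q=-k_p\kappa_U(\cdot,q).$$
Here $k_p>0$, and the synergy gap exceeds $\delta>0$. The two jump sets are disjoint, and every jump selects the other mode. Item 3 is proved in [1, Section 3.3] for (1) and in [1, Section 4.4] for (2). This is a cyclic hybrid feedback with $M=2$.

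**Example 3.3.** The following eigenaxis feedback for (1) uses four charts, in the spirit of [14]. Let $a_1,\dots,a_4$ be the orthonormal vectors
$$\tfrac12[1,1,1,1]^\top,\quad \tfrac12[1,1,-1,-1]^\top,\quad \tfrac12[1,-1,1,-1]^\top,\quad \tfrac12[1,-1,-1,1]^\top.$$
In mode $q$, choose the sign of $Q$ so that $\ell:=a_q^\top Q\ge0$, and set
$$\kappa_q=-k_p\epsilon,\qquad \mathcal F_q=\{\ell\ge1/4\},\qquad\mathcal J_q=\{\ell\le1/4\}.$$
Item 1 holds because $\sum_q(a_q^\top Q)^2=1$, and item 2 is clear. During flows, $\dot Q=\frac{k_p}2(\mathbf i-\eta Q)$, and so
$$\dot\ell=\tfrac{k_p}{2}\left(\tfrac12-\eta\ell\right),\qquad\dot\eta=\tfrac{k_p}2(1-\eta^2).$$
Thus $\ell$ increases whenever $\ell<1/2$. There are consequently at most three jumps, all at $t=0$. Afterwards $\ell>0$, so $Q\ne-\mathbf i$ and $\eta\to1$. Near the identity no jump occurs, and $\eta$ is close to $1$ and nondecreasing. This proves item 3, with $M=4$.

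### 3.2 Closed-loop Stability

The *debounced controller* has the $M(m+1)$ states $(q,c)$, where $c\in\{0,\dots,m\}$. Its output is $\kappa_q(y)$, and
$$g((q,c),y)=\begin{cases}(q,0)&y\notin\mathcal J_q,\\ (q,c+1)&y\in\mathcal J_q,\ c<m,\\ (q+1,0)&y\in\mathcal J_q,\ c=m.\end{cases} \tag{5}$$

**Theorem 3.4.** For each cyclic hybrid feedback there is $\beta\in\mathcal{KL}$ with the following property. For all $\Delta,\rho>0$ there is $\theta\in(0,1)$, independent of $m$ and $h$, such that controller (5) satisfies (4) whenever $|x(0)|\le\Delta$, $r\le\theta$, and:

- (B1) no $m+1$ consecutive samples are corrupted;
- (B2) every time interval of length $\theta$ contains $m+1$ consecutive clean sampling periods;
- (B3) corrupted periods occupy a total time of at most $\theta$ in every interval of unit length.

In particular, controller (5) is $m$-tolerant.

*Proof.* The state remains in a compact set and has bounded speed. These bounds, and the constants in $O(\theta)$ below, do not depend on $m$ or $h$. By (B2), $(m+1)h\le\theta$. We study the solution after the time $t_0=mh$ and establish three statements for small $\theta$.

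*(S1) At a switch out of mode $q$, the attitude is within $O(\theta)$ of $\mathcal J_q$.*

A switch after $t_0$ follows $m+1$ consecutive samples in $\mathcal J_q$. One of them is clean by (B1), which proves (S1).

The compact sets $\mathcal J_q$ have no common point. Hence any $M$ consecutive switches span at least a time $\tau>0$ that is independent of $\theta$.

*(S2) If mode $q$ is held for longer than $2\theta$, the attitude is within $O(\theta)$ of $\mathcal F_q$ throughout the holding interval.*

Each instant of the holding interval is within $2\theta$ of a subinterval of length $\theta$ that ends strictly before the next switch. By (B2), this subinterval contains $m+1$ consecutive clean samples. They cause no switch, so one of them lies outside $\mathcal J_q$, and hence in $\mathcal F_q$.

*(S3) The trajectory is close to a solution of a small perturbation of $\mathcal H$.*

Call a holding interval *short* if its length is at most $2\theta$. If $2M\theta<\tau$, fewer than $M$ short intervals occur in succession. For each maximal group of successive short intervals, move the switches that end them back to the beginning of the group.

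By (S1) and (S2), the resulting hybrid signal $\tilde q$ jumps within $O(\theta)$ of $\mathcal J_{\tilde q}$ and flows within $O(\theta)$ of $\mathcal F_{\tilde q}$. The number of switches per unit time is bounded. Hence $\tilde q$ differs from $q$ for a time $O(\theta)$ in each unit interval.

Write the plant as $\dot x=f(x,u)$ in the ambient Euclidean space, and put
$$e=f(x,u)-f(x,\kappa_{\tilde q}(R)).$$
This signal is bounded. By (B3) and the uniform continuity of $\kappa_q$ near $\mathcal F_q$, we have $\sup_t\int_t^{t+1}|e|\to0$ as $\theta\to0$, uniformly over the solutions considered.

Let $\dot z=-z+e$ with $z(t_0)=0$. Then $\sup_t|z(t)|\to0$, and
$$\tfrac{d}{dt}(x-z)=f(x,\kappa_{\tilde q}(R))+z.$$
For any $\sigma>0$ and sufficiently small $\theta$, the pair $(x-z,\tilde q)$ is therefore a solution of the system $\mathcal H_\sigma$ in Lemma A.1. This proves (S3).

Lemma A.1 now gives (4). Indeed, $|x|$ is equivalent to the Euclidean distance from the target, and the effects of $z$ and of the initial interval $[0,t_0]$ tend to zero with $\theta$.

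Finally, let $K\ge\max\{m+1,2m/\theta\}$. Among any $3m+1$ consecutive samples of an admissible solution there are $m+1$ consecutive clean ones. The corrupted time in a unit interval is at most $m/(m+K)+O(mh)$. Hence (B1)–(B3) hold for small $h$. ∎

## 4 Main Results

This section first identifies the information that a controller can protect from bursts. It then solves Problems 2.2 and 2.3 and treats random outliers.

The *state graph* of a controller has an edge from $s$ to $g(s,y)$ for every $y$. The initial logic state is arbitrary, so in proving lower bounds we may restrict $S$ to a terminal component. We therefore assume that the state graph is strongly connected.

Let $B_m(s)$ be the set of vertices reachable from $s$ in at most $m$ steps. Strong connectivity gives
$$|B_m(s)|\ge\min\{N,m+1\}. \tag{6}$$

### 4.1 Memory That Survives Bursts

The first step of the next proof is the greedy selection familiar from distance domination in trees, cf. [16]. By itself, that step can use one color too many. The second step saves this color, which is what makes the bounds exact.

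**Lemma 4.1.** Consider a strongly connected directed graph on $N$ vertices and a family of vertex sets. Suppose that each set induces a strongly connected subgraph and contains $B_m(s)$ for some $s$. Then the family can be colored with
$$\chi=\max\{1,\lfloor N/(m+1)\rfloor\}$$
colors so that any two sets of the same color intersect.

*Proof.* If $N\le2m+1$, every set has more than $N/2$ vertices by (6), and one color suffices. Assume $N\ge2m+2$. Every set then has at least $m+1$ vertices.

**Part 1.** Fix a vertex $o$. The *level* of a vertex is the length of a shortest path from it to $o$. For each vertex other than $o$, fix a successor one level lower.

Let $H$ be a set of the family with $o\notin H$, and let $B_m(s)\subset H$. Then $s$ has level at least $m+1$. Following successors from $s$ for $m$ steps gives a path $P(H)\subset H$ with $m+1$ vertices.

Among these paths, select one with the highest starting level, and discard all paths that contain its last vertex. Repeat until no path remains. This gives paths $P_1,\dots,P_n$ with last vertices $z_1,\dots,z_n$.

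The selected paths are disjoint. Indeed, a path selected after $P_i$ ends no higher than $z_i$. If it met $P_i$, it would follow $P_i$ through $z_i$ and would have been discarded. Hence $n\le\chi$.

Give each set $H\not\ni o$ the color $i$ for which $z_i$ is the first of $z_1,\dots,z_n$ encountered along $P(H)$. If $n<\chi$, give one additional color to all sets containing $o$, and the proof is complete.

**Part 2.** Suppose $n=\chi$. The set $X$ of vertices outside $\bigcup_iP_i$ has at most $m$ elements and contains $o$. Some level $c\in\{1,\dots,m\}$ therefore contains no vertex of $X$. Let $\Sigma_i$ be the part of $P_i$ at levels at most $c$.

*Every set $H\not\ni o$ of color $i$ contains $\Sigma_i$.* Suppose $\Sigma_i\ne\emptyset$, so that $z_i$ has level at most $c$. The path $P(H)$ starts above level $c$. It thus crosses level $c$, no later than it reaches $z_i$, at a vertex of some $P_j$. From there it follows $P_j$. If $j\ne i$, it reaches $z_j$ before $z_i$, contrary to the choice of color. Hence $j=i$ and $\Sigma_i\subset H$.

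*Every set $H\ni o$ meets some $\Sigma_i$.* If $H$ has a vertex of level at least $c$, take a path inside $H$ from that vertex to $o$. The level drops by at most one per step, so this path visits level $c$, all of whose vertices lie in $\bigcup_i\Sigma_i$. Otherwise $H$ lies below level $c$. Since $|H|\ge m+1>|X|$, it again meets some $\Sigma_i$.

Give each $H\ni o$ a color $i$ with $H\cap\Sigma_i\ne\emptyset$. For two sets of color $i$ there are three cases: both contain $o$; both contain $z_i$; or one meets $\Sigma_i$ and the other contains it. In each case they intersect. ∎

Fix an attitude $y$. Call a state *$y$-periodic* if it lies on a cycle of $g(\cdot,y)$. Its *drift* is the average of $\kappa(\cdot,y)$ over that cycle. Draw an arrow from one $y$-periodic state $s$ to another, $s'$, if
$$s'=g(s,wy^b)\quad\text{for some } |w|\le m,\ b\ge0. \tag{7}$$
Because $s'$ is periodic, $b$ can always be chosen in $[K,K+N)$.

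**Definition 4.2.** A *well at $y$* is a terminal component of the graph of arrows (7). The controller is *erasable* if it has exactly one well at each attitude.

For a set $Y$ of attitudes, call a word *$Y$-quiet* if it is a concatenation of pieces $ww'$, where $|w|\le m$ and $w'$ consists of at least $K$ letters of $Y$. We regard the letters of $w$ as corrupted. Quiet words can be concatenated freely without violating the burst constraint.

Every state can be led into some well at $y$ by a nonempty $\{y\}$-quiet word of length at most
$$L:=N(K+m+N). \tag{8}$$
To do so, read $y^{K+N}$ and then follow at most $N-1$ arrows. If the well at $y$ is unique, any prescribed state in it can be reached in this way.

**Proposition 4.3.** The following hold for every $N$-state controller with a strongly connected state graph.

1. The wells at all attitudes can be colored with $\max\{1,\lfloor N/(m+1)\rfloor\}$ colors with this property: if a well $Z$ at $y$ and a well $Z'$ at $y'$ have the same color, then each state of $Z$ can be led to each state of $Z'$ by a $\{y,y'\}$-quiet word.
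2. If $N\le2m+1$, the controller is erasable.

*Proof.* To a well $Z$ at $y$, associate the set
$$H(Z)=\{g(s,wy^b):s\in Z,\ |w|\le m,\ b\ge0\}.$$
It contains $B_m(s)$ for each $s\in Z$. Since $Z$ is terminal, reading $y^b$ with $b\ge N$ leads every state of $H(Z)$ into $Z$. These return paths stay in $H(Z)$, as do the paths in the definition of $H(Z)$, which include all arrows within $Z$. Thus $H(Z)$ induces a strongly connected subgraph, and Lemma 4.1 applies.

If $Z$ and $Z'$ have the same color, there is a state $g(s,wy^b)\in H(Z')$ with $s\in Z$ and $|w|\le m$. Move within $Z$ to $s$, read $wy^b(y')^{K+N}$, and then move within $Z'$. This proves item 1.

If $N\le2m+1$, there is only one color. For two wells at the same $y$, the word $y^N$ then leads a common state of $H(Z)$ and $H(Z')$ into $Z\cap Z'$. Hence $Z=Z'$. ∎

### 4.2 Solution of Problem 2.2

**Proposition 4.4.** Consider an erasable controller. Fix $K$, $r$ and an attitude $R^*$.

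1. For plant (1), suppose that $2h\bar uL\le r$. Then for every $k\ge0$ there is an $(m,K,r)$-admissible solution with $R(kh)=R^*$.
2. For either plant, fix $T,\rho>0$. For all sufficiently small $h$ there is an $(m,K,r)$-admissible solution with $\omega(0)=0$ and $d(R(T),R^*)<\rho$.

*Proof.* For each $y$, choose a state $s(y)$ in the well at $y$. It suffices to construct the solutions up to the stated time, since they can be continued with exact measurements.

**Part 1.** We construct the solution backward in time, starting with $R_0=y_0=R^*$. Suppose that $d(R_j,y_j)\le r/2$, and set $y_{j+1}=R_j$. Choose a nonempty $\{y_j\}$-quiet word $w_j$ of length at most $L$ that leads from $s(y_{j+1})$ to $s(y_j)$.

This word determines an input signal. Let $R_{j+1}$ be the attitude from which that input steers (1) to $R_j$. The motion stays within $h\bar uL\le r/2$ of $R_j$. Hence it stays within $r$ of $y_j$, and $d(R_{j+1},y_{j+1})\le r/2$. The construction can therefore be repeated.

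The word $w_{n-1}\cdots w_0$ gives an admissible solution from $(R_n,s(y_n))$ that ends at $R^*$. Take $n\ge k$ and keep its last $k$ samples.

**Part 2.** Choose finitely many attitudes $y_i$ whose open balls of radius $r/2$ cover $\mathrm{SO}(3)$. Let $v_i$ be the drift of $s(y_i)$ at $y_i$. Lemma A.3 supplies an initial attitude and a schedule $i(t)$.

On each interval where $i(t)=i$, feed a $\{y_i\}$-quiet word of length at most $L$ leading to $s(y_i)$, and then repeat $y_i$. The resulting input satisfies
$$\int_0^t\big(u(t')-v_{i(t')}\big)\,dt'=O(h)\qquad\text{on }[0,T].$$
By Lemma A.2, the solution converges to the scheduled one as $h\to0$. For small $h$, all clean samples are therefore within $r$ of the true attitude, and $d(R(T),R^*)<\rho$. ∎

**Theorem 4.5.** For each $m\ge0$ and each of the plants (1) and (2), the least number of states of an $m$-tolerant controller is $2m+2$.

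*Proof.* Example 3.2 and Theorem 3.4 give a controller with $2m+2$ states.

A controller with fewer states is erasable by Proposition 4.3. Suppose that it is $m$-tolerant. Take $\Delta=\pi$ and $\rho=1$ in Definition 2.1, and choose $T>0$ with $\beta(\pi,T)<1$. Then $|R(T)|<2$ for all admissible solutions with $\omega(0)=0$ and small $h$. Item 2 of Proposition 4.4, applied with $|R^*|=\pi$, gives such a solution with $|R(T)|>\pi-1$. This is a contradiction. ∎

The synergistic switching rule either keeps the current index or resets it to a minimizer of the measured potentials. Fix one minimizer $a(y)$ for each $y$. The rule then satisfies
$$g(s,y)\in\{s,a(y)\}\qquad\text{for all } s,y. \tag{9}$$

**Corollary 4.6.** No controller satisfying (9) is $1$-tolerant for (1) or (2), whatever its number of states. Both conclusions of Proposition 4.4 hold for it with $m=1$.

*Proof.* Restrict to a terminal component $S$ of the state graph. Suppose that a well $Z$ at $y$ does not contain $a(y)$. Let $s\in Z$, and let $s'=g(s,y')$ for an arbitrary letter $y'$.

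The state $a(y)$ is fixed by $y$, so $g(s',y)=a(y)$ would imply $a(y)\in Z$. Hence $g(s',y)=s'$, and $s'\in Z$. Thus no edge of the state graph leaves $Z$, and $Z=S$.

Either $S$ is a well at $y$, or every well at $y$ contains $a(y)$. In both cases the well is unique. The controller is erasable, and the proof of Theorem 4.5 applies. ∎

Corollary 4.6 is compatible with the robustness theorems of [1], since an outlier is not a small perturbation in their sense.

### 4.3 Solution of Problem 2.3

The Borsuk–Ulam theorem states that every continuous odd map $\mathbb S^3\to\mathbb R^3$ has a zero. Its use for counting continuous choices of a quaternion is known, see [15]. Here we apply it to the colors of Proposition 4.3.

**Theorem 4.7.** For each $m\ge0$, the least number of states of an $m$-tolerant eigenaxis controller for (1) is $4m+4$. It is attained using only the two laws $\pm k_p\epsilon$.

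*Proof.* Example 3.3 and Theorem 3.4 give the upper bound.

Suppose that an $m$-tolerant eigenaxis controller has fewer than $4m+4$ states. Color its wells with three colors by Proposition 4.3. Choose $\rho\in(0,\pi/8)$ with $\beta(4\rho,0)+\rho<\pi/2$, and $T>0$ with $\beta(\pi,T)\le\rho$. Take $K,r,h_0$ from Definition 2.1 with $\Delta=\pi$, and decrease $r$ so that $r<\rho$. All admissible solutions with $h\le h_0$ then satisfy
$$|R(T)|\le2\rho,\qquad\text{and}\qquad |R(0)|\le4\rho\ \Longrightarrow\ \sup_t|R(t)|<\pi/2. \tag{10}$$
We derive a contradiction through three statements.

*(S1) Let $y=\exp(\varphi_0n^\times)$ with $|n|=1$ and $3\rho\le\varphi_0\le4\rho$. Some state in a well at $y$ has a drift $v$ with $n^\top v<0$.*

Suppose not, and start at $R(0)=y$. Define $\varphi_{k+1}=\varphi_k+hn^\top u(kh)$ at clean samples, and $\varphi_{k+1}=\varphi_k$ at corrupted samples. Alternate between the following two phases:

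- Feed a $\{y\}$-quiet word of length at most $L$ leading into a well at $y$, and then repeat $y$ until $\varphi_k\ge\varphi_0+r/2$.
- Report $\exp(\varphi_kn^\times)$ until $\varphi_k\le\varphi_0$.

Each completed phase lasts at least $r/(2\bar u)$. The number of corrupted samples before time $T$ is therefore bounded independently of $h$. Every clean sample produces an input parallel to $n$, so bi-invariance gives
$$d\big(R(kh),\exp(\varphi_kn^\times)\big)=O(h)\qquad\text{for }kh\le T.$$

In the first phase the drift satisfies $n^\top v\ge0$, and hence
$$\varphi_0-O(h)\le\varphi_k\le\varphi_0+r/2+O(h).$$
The solution is thus admissible for small $h$, and $\varphi_k\ge\varphi_0-O(h)$ in both phases. Since $\varphi_k$ changes in steps of size $O(h)$, the second part of (10) gives $\varphi_k\le\pi/2+O(h)$. Therefore $|R(T)|\ge3\rho-O(h)$, contradicting the first part of (10). This proves (S1).

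For each $y$ with $|y|\ge3\rho$, choose a state $s(y)$ in a well at $y$, using (S1) when $|y|\le4\rho$. Let $v(y)$ be its drift, and give $y$ the color of this well.

*(S2) There is $r'>0$ such that $v(y)^\top v(y')>0$ whenever $|y|,|y'|\ge3\rho$, $d(y,y')\le r'$, and $y,y'$ have the same color.*

Choose $r'<r/4$ so small that any such pair has unit rotation axes $n,n'$ with
$$|n-n'|\le\min\{1,\ r/(4\bar uT)\}.$$
Write $v(y)=an$ and $v(y')=a'n'$, and suppose that $v(y)^\top v(y')\le0$. Then $aa'\le0$, so $\lambda a+(1-\lambda)a'=0$ for some $\lambda\in[0,1]$. The constant input
$$\lambda v(y)+(1-\lambda)v(y')=\lambda a(n-n')$$
keeps the solution from $y$ within $r/4$ of $y$ on $[0,T]$. By Lemma A.2, some input that alternates finitely many times between $v(y)$ and $v(y')$ keeps it within $r/3$.

By Proposition 4.3, fixed $\{y,y'\}$-quiet words lead from $s(y)$ to $s(y')$ and back. Use these words at the alternation times, and repeat $y$ or $y'$ in between. By Lemma A.2, the attitude stays within $r/2$ of $y$ for small $h$. It is then within $r$ of both $y$ and $y'$, so the solution is admissible. But $|R(T)|\ge3\rho-r/2>2\rho$, contradicting (10).

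*(S3) There is a continuous odd map $\mathbb S^3\to\mathbb R^3$ without zeros.*

Taking $y'=y$ in (S2) shows that $v(y)\neq0$. For $|y|\ge3\rho$, let $Q(y)$ be the quaternion of $y$ whose vector part is a negative multiple of $v(y)$. By (S1), it has positive scalar part when $|y|\le4\rho$. For $|y|<3\rho$, let $Q(y)$ be the quaternion with positive scalar part, and give $y$ the first color.

Let $A_i$ be the closure of $\{Q(y):y\text{ has color }i\}$. The sets $\pm A_1,\pm A_2,\pm A_3$ cover $\mathbb S^3$.

We claim that $A_i\cap(-A_i)=\emptyset$. Otherwise there are attitudes $y,y'$ of color $i$ with $Q(y)+Q(y')$ arbitrarily small, and hence with $d(y,y')$ arbitrarily small. If $|y|,|y'|\ge3\rho$, the two vector parts have norm at least $\sin(3\rho/2)$ and, by (S2), positive inner product. Otherwise $|y|,|y'|\le4\rho$, and both scalar parts are at least $\cos2\rho$. Neither case allows the sum to be arbitrarily small.

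Define $F_i(Q)=\operatorname{dist}(Q,A_i)-\operatorname{dist}(-Q,A_i)$, or $F_i=0$ if $A_i$ is empty. The map $(F_1,F_2,F_3)$ is continuous and odd, and $F_i\ne0$ on $A_i\cup(-A_i)$. This proves (S3), which contradicts the Borsuk–Ulam theorem. ∎

### 4.4 Random Outliers

Now let each sample be corrupted independently with probability $p\in(0,1)$. An *adversary* chooses the reported attitudes, subject to the error bound $r$ at clean samples. It knows the past and whether the current sample is corrupted. It may randomize, but it does not know the future. The controller is still deterministic and may now depend on $h$. Put
$$\ell_h:=\frac{\log(1/h)}{\log(1/p)}.$$

**Theorem 4.8.** Consider either plant, and fix $\gamma\in(0,1)$ and $T>0$.

1. Fix $p\in(0,1)$ and $r,\rho,\bar u>0$. For each $h$, take any controller with $|\kappa|\le\bar u$ and at most $(2-\gamma)\ell_h$ states. There are initial conditions with $\omega(0)=0$, and adversaries, such that $\mathbb P(|R(T)|>\pi-\rho)\to1$ as $h\to0$.
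2. Fix $\Delta,\rho>0$, and let $\beta,\theta$ be given by Theorem 3.4 for Example 3.2. Fix $r\le\theta$ and $p\le\theta/4$. The debounced controller with $m+1=\lfloor(1+\gamma/2)\ell_h\rfloor$ has at most $(2+\gamma)\ell_h$ states. With probability tending to one as $h\to0$, it satisfies the bound (4) on $[0,T]$ for all adversaries and all initial conditions with $|x(0)|\le\Delta$.

*Proof.* **Part 1.** Put $m=\lfloor N/2\rfloor$ and $\alpha=p^m/N$. Then $\alpha\ge h^{1-\gamma/2}/N$. By (6), any two sets $B_m(s)$ intersect.

Fix an attitude $y$. The adversary works in *episodes*. From state $s$, it draws a state $z$ uniformly from $B_m(s)$ and takes a fixed word of length at most $m$ leading from $s$ to $z$. It feeds this word for as long as the samples are corrupted. At the first clean sample, or once the word is complete, it feeds one letter $y$ and ends the episode. Each episode has between $1$ and $m+1$ samples.

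If $z\in B_m(s)\cap B_m(s')$, the episodes from $s$ and from $s'$ each end at $g(z,y)$ with probability at least $\alpha$. The Markov chain of states between episodes therefore contracts total variation distance by a factor of at most $1-\alpha$. In particular, it has a unique stationary law.

Under this law, let $v$ be the expected sum of the inputs in an episode, divided by the expected length of an episode. Then $|v|\le\bar u$. Let $\xi_j$ be the sum of $u(kh)-v$ over episode $j$. It has stationary mean zero, and $|\xi_j|\le\Xi:=2\bar u(m+1)$. For $i<j$, contraction gives
$$\big|\mathbb E[\xi_j\mid\text{episodes }1,\dots,i]\big|\le2\Xi(1-\alpha)^{j-i-1}.$$
Expanding the square, we obtain, from any initial state,
$$\mathbb E|\xi_1+\dots+\xi_n|^2\le5n\Xi^2/\alpha.$$

Group the episodes into blocks of $n=\lceil h^{-1+\gamma/4}\rceil$. The first $k\le T/h+1$ samples contain at most $k/n$ complete blocks and one incomplete block. Hence
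$$\mathbb E\Big|h\sum_{j<k}\big(u(jh)-v\big)\Big|\le(T+h)\,\Xi\sqrt{\frac5{n\alpha}}+hn\Xi\longrightarrow0. \tag{11}$$
The limit holds because $n\alpha\ge h^{-\gamma/4}/N$ and $N,\Xi=O(\log(1/h))$.

Apply this construction to finitely many attitudes $y_i$ whose open balls of radius $r/2$ cover $\mathrm{SO}(3)$. It gives bounded vectors $v_i(h)$. Every sequence $h\to0$ has a subsequence along which all of them converge. For the limits $v_i$ and a half-turn $R^*$, take the initial attitude and schedule of Lemma A.3.

On each interval where $i(t)=i$, run the episodes for $y_i$. By (11), the integral of $u-v_{i(\cdot)}$ over $[0,t]$ tends to zero in probability. The convergence is uniform in $t\le T$, because the inputs are bounded. By Lemma A.2, the solution converges uniformly, in probability, to the scheduled one.

With probability tending to one, all clean reports are therefore within $r$ of the true attitude, and $|R(T)|>\pi-\rho$. If a planned report would violate the error bound, the adversary reports the true attitude from then on. Since every sequence $h\to0$ has such a subsequence, the supremum of $\mathbb P(|R(T)|>\pi-\rho)$ over these initial conditions and adversaries tends to one. This proves item 1.

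**Part 2.** Regard all samples after time $T$ as clean. It suffices to show that (B1)–(B3) hold with probability tending to one.

Condition (B1) fails with probability at most $(T/h+1)p^{m+1}=O(h^{\gamma/2})$.

For (B2), divide the samples into consecutive groups of $m+1$. Since $p\le1/4$ and $m+1\le\frac32\ell_h$, each group is clean with probability at least $(1-p)^{m+1}\ge h^{1/2}$. Every interval of length $\theta$ contains at least $\theta/((m+1)h)-2$ complete groups. Thus (B2) fails with probability at most
$$O(h^{-1})\exp\!\Big(-h^{1/2}\Big(\frac{\theta}{(m+1)h}-2\Big)\Big)\longrightarrow0.$$

Finally, (B3) follows from the law of large numbers on the finitely many intervals $[j,j+2]$ with integer $0\le j\le T$, because $2p\le\theta/2$. ∎

## 5 Example

Apply the two-state feedback of [1] to the kinematics, with the gain scaled so that $\bar u=1$ rad/s. Let the clean samples have errors of at most $r=0.1$ rad, which is about the size of the smaller noise simulated in [1].

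For isolated outliers, (8) gives $L=2(K+3)$. The condition in item 1 of Proposition 4.4 then holds with $K=22$ at 1 kHz, and with $K=247$ at 10 kHz. In either case, every attitude is attained by some admissible solution at any prescribed sampling instant, however late. Faster sampling lowers the fraction of outliers that suffices.

Controller (5) adds one bit and switches only after two consecutive samples in the jump set. By Theorem 3.4, it is $1$-tolerant, although that theorem gives no numerical values of $K$, $r$ and $h_0$. By Theorem 4.5, no controller with three states is $1$-tolerant.

## 6 Conclusion

For deterministic finite-state controllers under fast sampling, small adversarial errors and bursts of at most $m$ outliers, the two logic states of [1] must be increased to exactly $2m+2$. A counter attains this bound, while further potential functions under the usual switching rule do not help. Eigenaxis controllers for the kinematics need exactly twice as many states. The corresponding minimum for a logic that also reads the angular velocity is not determined here.

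## A Analysis Tools

**Lemma A.1 ([17, Theorem 7.12 and Lemma 7.20]).** Let $\mathcal H$ be a hybrid system in Euclidean space with closed flow and jump sets $\mathcal F,\mathcal J$ and continuous flow and jump maps $F,G$ on them. Suppose that a compact set $\mathcal O$ is globally asymptotically stable. With $\mathbb B$ the closed unit ball, let $\mathcal H_\sigma$ be the system
$$\begin{aligned}\dot\zeta&\in\overline{\operatorname{con}}\,F((\zeta+\sigma\mathbb B)\cap\mathcal F)+\sigma\mathbb B,&&\zeta\in\mathcal F+\sigma\mathbb B,\\ \zeta^+&\in G((\zeta+\sigma\mathbb B)\cap\mathcal J)+\sigma\mathbb B,&&\zeta\in\mathcal J+\sigma\mathbb B.\end{aligned}$$
Then there is $\beta\in\mathcal{KL}$ with the following property. For every compact set of initial conditions and every $\rho>0$, there is $\sigma>0$ such that all solutions of $\mathcal H_\sigma$ from that set satisfy
$$|\zeta(t,j)|_{\mathcal O}\le\beta(|\zeta(0,0)|_{\mathcal O},t+j)+\rho.$$

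The next two lemmas are forms of the standard relaxation argument and of the topological obstruction, cf. [10] and [2].

**Lemma A.2.** Let $u_n$ and $u$ be uniformly bounded inputs with $\int_0^t(u_n-u)\to0$ for each $t\in[0,T]$. For either plant and a fixed initial state, the corresponding solutions converge uniformly on $[0,T]$.

*Proof.* The solutions are uniformly bounded and uniformly Lipschitz, so every subsequence has a uniformly convergent subsequence. The inputs converge weakly and enter the plant affinely. Each limit therefore solves the integral equation with input $u$, whose solution is unique. ∎

**Lemma A.3.** Suppose that the open balls of radius $r/2$ about finitely many attitudes $y_i$ cover $\mathrm{SO}(3)$. Let $v_i\in\mathbb R^3$, $R^*\in\mathrm{SO}(3)$ and $T,\rho>0$ be arbitrary. For either plant, there are an initial attitude and a piecewise constant schedule $i(t)$, with finitely many pieces, such that the solution with $\omega(0)=0$ and $u=v_{i(t)}$ satisfies
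$$d(R(t),y_{i(t)})\le3r/4\quad\text{on }[0,T],\qquad d(R(T),R^*)<\rho.$$

*Proof.* Take a smooth partition of unity $\{\psi_i\}$ subordinate to the balls, and apply the feedback $u=\sum_i\psi_i(R)v_i$. With $\omega(0)=0$, the map $R(0)\mapsto R(T)$ is homotopic to the identity of $\mathrm{SO}(3)$. It has degree one and is therefore onto. Choose a solution $\bar R$ with $\bar R(T)=R^*$.

Divide $[0,T]$ into intervals $[t_j,t_{j+1})$. On each of them, apply the inputs $v_i$ in turn, for the fractions $\psi_i(\bar R(t_j))$ of its length. By Lemma A.2, the attitude converges uniformly to $\bar R$ as the mesh tends to zero. An index $i$ is used only when $d(\bar R(t_j),y_i)<r/2$, so a sufficiently fine mesh gives both inequalities. ∎
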